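# A Short Convergence Proof for Sparsified SGD with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory applies a few coordinates of each update and stores the others for later. Cordonnier (2018) and Stich, Cordonnier and Jaggi (2018) proved that it keeps the $O(1/T)$ rate of SGD on smooth, strongly convex functions, for the step sizes $8/(\mu(a+t))$ with any shift $a>1$. The delicate part of their proof is a bound on the memory, which treats early and late iterations separately and joins them through two auxiliary parameters. Shorter arguments are known, but they need a constant step size or a large shift.

We prove the full theorem, with its constants and for every shift, by an argument with no cases and no parameters to tune. The main observation is that the decay of the step size can be counted as a bounded additive input to the memory recursion, which then contracts from the first iteration on. The resulting bound is also stronger. When $k$ of $d$ coordinates are sent and the shift is constant, a factor $(d/k)^3$ improves to order $(d/k)^2\log^2(1+d/k)$. In the parallel setting, the shift no longer has to exceed the condition number.

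**Keywords:** stochastic gradient descent, sparsification, error feedback, convex optimization.

## Introduction

When a model is trained on several machines, exchanging gradients can cost more than computing them. A common remedy is to send a small part of each gradient and to carry the remainder over to the next iteration (Seide et al., 2014). The main theorem of the thesis of Cordonnier (2018, Theorem 2), published as Theorem 2.4 of Stich et al. (2018), justifies this practice: the compression affects only higher order terms of the convergence rate.

In this paper we give a simpler proof of that theorem. We keep its virtual sequence and its averaging weights, and we replace the two estimates that do the work. For the memory, a crude bound by a constant is fed back into the recursion, and this yields a bound proportional to the current step size. For the error, we compare the upper and lower quadratic bounds on the objective at one reflected point. The proof starts from the definitions and uses no result from the optimization literature.

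Section 1 fixes the notation, and Section 2 explains where earlier proofs meet a difficulty. Section 3 states the theorem, proves it (Section 3.4) and extends it to several workers.

## 1 Notations and definitions

We minimize $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable. Norms are Euclidean and logarithms are natural.

**Definition 1** (strong convexity and smoothness). For $0<\mu\le L$, the function $f$ is $\mu$-strongly convex and $L$-smooth if, for all $x,y\in\mathbb R^d$,

$$\frac\mu2\|y-x\|^2\;\le\; f(y)-f(x)-\langle\nabla f(x),y-x\rangle\;\le\;\frac L2\|y-x\|^2. \tag{1.1}$$

We write $x^\star$ for the minimizer, $f^\star=f(x^\star)$ and $\kappa=L/\mu$. The thesis assumes that every $f_i$ is $L$-smooth. This gives the upper bound in (1.1) by averaging, and we need nothing more.

## 2 Motivation and related work

### 2.1 The memory: a naïve approach

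The analysis requires the memory to be of the order of the current step size $\eta_t\propto 1/(a+t)$. Its root mean square norm $r_t$ satisfies

$$r_{t+1}\le q\,(r_t+\eta_tG),\qquad q=1-\frac{k}{2d},$$

where $G^2$ bounds the second moment of the gradients. The natural move is to divide by $\eta_{t+1}$:

$$\frac{r_{t+1}}{\eta_{t+1}}\le q\Big(1+\frac1{a+t}\Big)\Big(\frac{r_t}{\eta_t}+G\Big). \tag{2.1}$$

This is a contraction only once $a+t>2d/k-1$. The theorem, however, allows every $a>1$.

### 2.2 Earlier proofs

Cordonnier (2018, Lemmas 5 and 6, Fact 4) and Stich et al. (2018) meet the same obstacle for squared norms. They derive two bounds on the memory and choose a switching time. One bound is used before that time, and an induction based on the other is used after it. The parameters $\alpha$ and $\rho$ in their statement make the two regimes fit together. This is the only proof of the full statement that we know.

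Other analyses avoid the early regime by assumption.

- With a constant step size, a geometric series suffices (Karimireddy et al., 2019).
- For decaying step sizes, the memory bound of Basu et al. (2019, Lemma 4) requires $a>4d/k$. Moayedikia (2026) treats a momentum variant by the multiplicative argument (2.1), under the corresponding lower bound on the shift.
- Stich and Karimireddy (2019) remove the bound on the gradients, and Stich (2020) replaces their unrolling by a Lyapunov function. Both need step sizes $O(k/(dL))$, which for the present schedule would mean $a=\Omega(\kappa d/k)$.
- Berg Thomsen et al. (2025) obtain tight rates for exact gradients and constant step sizes.

### 2.3 Tools that we reuse

The virtual sequence comes from the perturbed iterate analysis of Mania et al. (2017), as applied in the thesis. Telescoping with polynomial weights goes back to Lacoste-Julien et al. (2012) and Shamir and Zhang (2013). Unsquared recursions for the compression error appear in Alistarh et al. (2018). Lemma 3 below sharpens the estimate behind Lemma 3 of the thesis, and follows the view of Devolder et al. (2014) that a gradient taken at a shifted point is an inexact gradient. The comparison of sums in (3.9) is the classical bathtub principle. What we add is the two-step memory argument and the reflection proof of Lemma 3.

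## 3 Sparsified SGD with Memory

### 3.1 Sparsification operators

**Definition 2** ($k$-contraction). Let $0<k\le d$. A possibly random map $\operatorname{sparse}_k:\mathbb R^d\to\mathbb R^d$ is a $k$-contraction if

$$\mathbb E\|x-\operatorname{sparse}_k(x)\|^2\le\Big(1-\frac kd\Big)\|x\|^2\qquad\text{for all }x\in\mathbb R^d. \tag{3.1}$$

The standard examples keep the $k$ coordinates of largest magnitude, or $k$ coordinates chosen uniformly at random. Only (3.1) is used below, so $k$ need not be an integer.

### 3.2 Algorithm

Fix $x_0\in\mathbb R^d$ and set $m_0=0$. At step $t$, draw $i_t$ uniformly from $[n]$, put $v_t=\nabla f_{i_t}(x_t)$, and update

$$g_t=\operatorname{sparse}_k(m_t+\eta_tv_t),\qquad x_{t+1}=x_t-g_t,\qquad m_{t+1}=m_t+\eta_tv_t-g_t. \tag{3.2}$$

Each index and each call to the $k$-contraction uses fresh randomness. For a shift $a>1$ and a horizon $T\ge1$, the step sizes, the weights and the output are

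$$\eta_t=\frac8{\mu(a+t)},\qquad w_t=(a+t)^2,\qquad S_T=\sum_{t=0}^{T-1}w_t,\qquad \bar x_T=\frac1{S_T}\sum_{t=0}^{T-1}w_tx_t .$$

Note that $S_T\ge\sum_{t=1}^Tt^2\ge T^3/3$.

### 3.3 Main contribution

The compression enters our bound through the constants

$$\tau=\frac{2d}k,\qquad H=\log\Big(1+\frac\tau{a-1}\Big),\qquad K=\tau(1+H).$$

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, $0<k\le d$ and $a>1$. Suppose that the iterates (3.2) satisfy $\mathbb E\|\nabla f_{i_t}(x_t)\|^2\le G^2$ for $0\le t<T$. Then*

$$\mathbb Ef(\bar x_T)-f^\star\le\frac{4T(T+2a)}{\mu S_T}G^2+\frac{\mu a^3}{8S_T}\|x_0-x^\star\|^2+\frac{128\,\kappa T}{\mu S_T}K^2G^2. \tag{3.3}$$

The theorem of the thesis follows directly. We state it with the step sizes and constants printed in the conference version.

**Corollary 2** (Cordonnier, 2018, Theorem 2; Stich et al., 2018, Theorem 2.4). *In the setting of Theorem 1, let $\alpha>4$ satisfy $\frac{(\alpha+1)d/k+\rho}{\rho+1}\le a$, where $\rho=\frac{4\alpha}{(\alpha-4)(\alpha+1)^2}$. Then*

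$$\mathbb Ef(\bar x_T)-f^\star\le\frac{4T(T+2a)}{\mu S_T}G^2+\frac{\mu a^3}{8S_T}\|x_0-x^\star\|^2+\frac{64T(1+2\kappa)}{\mu S_T}\,\frac{4\alpha}{\alpha-4}\,\frac{d^2}{k^2}\,G^2. \tag{3.4}$$

*Proof.* Use in turn $d/k\ge1$, the condition on $\alpha$, and $\rho\le\frac4{\alpha-4}$:

$$\alpha\frac dk\le(\alpha+1)\frac dk-1\le(\rho+1)(a-1)\le\frac\alpha{\alpha-4}(a-1).$$

Thus $\frac{2\tau}{a-1}\le\frac4{\alpha-4}$. Since $\exp(H)\ge1+H+H^2/2$,

$$(1+H)^2\le2\exp(H)-1=1+\frac{2\tau}{a-1}\le\frac\alpha{\alpha-4}.$$

Hence $K^2\le\frac{4\alpha}{\alpha-4}\frac{d^2}{k^2}$, and (3.3) implies (3.4). ∎

### 3.4 Analysis

After translating the variable and subtracting a constant, we may assume that $x^\star=0$ and $f^\star=0$. We write

$$e_t=\mathbb Ef(x_t),\qquad r_t=\big(\mathbb E\|m_t\|^2\big)^{1/2}.$$

#### 3.4.1 Perturbed iterates

Let $\tilde x_t=x_t-m_t$. The sparsified vector $g_t$ cancels in (3.2), which leaves

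$$\tilde x_0=x_0,\qquad\tilde x_{t+1}=\tilde x_t-\eta_tv_t. \tag{3.5}$$

By (3.1) and (3.5), the vectors $m_t$, $\tilde x_t$ and $x_t$ have finite second moments for $t\le T$. All expectations below are therefore finite.

#### 3.4.2 Bounding the error

The step (3.5) starts from $x_t-m_t$ but uses a gradient computed at $x_t$. The first lemma bounds the cost of this mismatch.

**Lemma 3.** *For all $x,m\in\mathbb R^d$,*

$$2\langle\nabla f(x),x-m\rangle\ge f(x)+\mu\|x-m\|^2-2L\|m\|^2. \tag{3.6}$$

*Proof.* Let $y=x-2m$, so that $x-m$ is the midpoint of $x$ and $y$. By (1.1) and $\nabla f(0)=0$,

$$2f(x)+\mu\|x\|^2\le2\langle\nabla f(x),x\rangle,$$

$$\frac\mu2\|y\|^2\le f(y)\le f(x)-2\langle\nabla f(x),m\rangle+2L\|m\|^2 .$$

Add the two lines and use $\|x-m\|^2\le\frac12\|x\|^2+\frac12\|y\|^2$. ∎

#### 3.4.3 Bounding the memory

We first show that the memory never exceeds what $\lfloor\tau\rfloor$ initial steps could put into it. We then use this bound to pay for the decay of the step size. Both steps hold at every iteration.

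**Lemma 4.** *For $0\le t\le T$, we have $r_t\le(K-1)\,\eta_tG$.*

*Proof.* Let $q=1-1/\tau$, so that $1-k/d\le q^2$. By (3.1) and the triangle inequality in $L^2$,

$$r_0=0,\qquad r_{t+1}\le q\,(r_t+\eta_tG)\quad(t<T). \tag{3.7}$$

Unrolling gives

$$r_t\le G\sum_{j<t}q^{t-j}\eta_j. \tag{3.8}$$

The coefficients $q^{t-j}$ lie in $[0,1]$, and their sum is at most $\frac q{1-q}=\tau-1\le N:=\lfloor\tau\rfloor$. As the step sizes decrease, the sum in (3.8) is at most the sum of the first $N$ of them:

$$\sum_{j<t}q^{t-j}\eta_j\le N\eta_N+\sum_{j<t}q^{t-j}(\eta_j-\eta_N)\le\sum_{j<N}\eta_j\le\frac8\mu\int_{a-1}^{a-1+\tau}\frac{ds}s=\frac8\mu H. \tag{3.9}$$

So $\frac\mu8r_t\le HG$ for all $t\le T$. Now $\frac1{\eta_{t+1}}=\frac1{\eta_t}+\frac\mu8$, and (3.7) gives

$$\frac{r_{t+1}}{\eta_{t+1}}=\frac{r_{t+1}}{\eta_t}+\frac\mu8r_{t+1}\le q\,\frac{r_t}{\eta_t}+(q+H)G. \tag{3.10}$$

Summing the geometric series, $r_t/\eta_t\le\tau(q+H)G=(K-1)G$. ∎

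#### 3.4.4 Averaging the iterates

*Proof of Theorem 1.* Given the past, $v_t$ has mean $\nabla f(x_t)$. Expand the square in (3.5) and apply Lemma 3 to the cross term:

$$\mathbb E\|\tilde x_{t+1}\|^2\le(1-\mu\eta_t)\,\mathbb E\|\tilde x_t\|^2-\eta_te_t+\eta_t^2\,\mathbb E\|v_t\|^2+2L\eta_tr_t^2 .$$

Multiply by $w_t/\eta_t=\frac\mu8s^3$, where $s=a+t>1$. Since $s^3(1-\mu\eta_t)=s^3-8s^2\le(s-1)^3$, the terms $\frac\mu8(a+t-1)^3\,\mathbb E\|\tilde x_t\|^2$ telescope, and

$$\sum_{t<T}w_te_t\le\frac{\mu a^3}8\|x_0\|^2+\sum_{t<T}w_t\big(\eta_t\,\mathbb E\|v_t\|^2+2Lr_t^2\big). \tag{3.11}$$

We have $\mathbb E\|v_t\|^2\le G^2$ and $\sum_{t<T}w_t\eta_t=\frac8\mu\sum_{t<T}(a+t)\le\frac{4T(T+2a)}\mu$. Lemma 4 and $w_t\eta_t^2=64/\mu^2$ give $2Lw_tr_t^2\le128\kappa K^2G^2/\mu$. Finally, $S_T\,\mathbb Ef(\bar x_T)\le\sum_{t<T}w_te_t$ by convexity, and (3.3) follows. ∎

### 3.5 Extension to the parallel setting

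Consider $W$ workers that share $x_t$. Worker $\ell$ draws its own independent uniform index $i_t^\ell$ and keeps its own memory, starting from $m_0^\ell=0$. It computes $g_t^\ell$ and $m_{t+1}^\ell$ as in (3.2). The common iterate is updated by $x_{t+1}=x_t-\frac1W\sum_\ell g_t^\ell$.

**Theorem 5.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, $0<k\le d$ and $a>1$. Suppose that $\mathbb E\|\nabla f_{i_t^\ell}(x_t)\|^2\le G^2$ and $\mathbb E\|\nabla f_{i_t^\ell}(x_t)-\nabla f(x_t)\|^2\le\sigma^2$ for all $\ell$ and all $t<T$. Then*

$$\mathbb Ef(\bar x_T)-f^\star\le\frac{8T(T+2a)}{\mu S_T}\frac{\sigma^2}W+\frac{\mu a^3}{4S_T}\|x_0-x^\star\|^2+\frac{256\,\kappa T}{\mu S_T}K^2G^2 .$$

*Proof.* Keep the normalization of Section 3.4, and let $v_t$ and $m_t$ be the averages of the workers' gradients and memories. Then (3.5) holds, and so does (3.11). The proof of Lemma 4 applies to each worker, so $r_t\le(K-1)\eta_tG$ by the triangle inequality in $L^2$.

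By conditional independence, $\mathbb E\|v_t\|^2\le\sigma^2/W+\mathbb E\|\nabla f(x_t)\|^2$. The last term is at most $G^2$ by Jensen's inequality. It is also at most $2Le_t$, by (1.1) with $y=x-\nabla f(x)/L$ and $f(y)\ge0$. Taking the geometric mean of these two bounds,

$$\eta_t\,\mathbb E\|\nabla f(x_t)\|^2\le\eta_tG\sqrt{2Le_t}\le\frac{e_t}2+L\eta_t^2G^2 .$$

Since $K\ge2$, we have $1+2(K-1)^2\le2K^2$, and therefore

$$\eta_t\,\mathbb E\|v_t\|^2+2Lr_t^2\le\frac{e_t}2+\eta_t\frac{\sigma^2}W+2LK^2\eta_t^2G^2 .$$

Insert this in (3.11), move $\frac12\sum_{t<T}w_te_t$ to the left, and finish as in Theorem 1. ∎

Together with the bound on $K^2$ in the proof of Corollary 2, this recovers Theorem 9 of the thesis. That theorem also assumes $a\ge32\kappa$, a condition which Section 3.6 of the thesis identifies as a drawback. It is not needed here.

### 3.6 Discussion

The simplification is visible in the difference between (2.1) and (3.10). In (2.1), the decay of the step size multiplies the contraction factor and can push it above one. In (3.10), the factor stays equal to $q$ and the decay only adds $HG$ to the input. There is then no early regime, so no switching time has to be chosen and no estimates have to be matched. The parameters $\alpha$ and $\rho$ play no part in the analysis. They occur only when we translate the result into its original form.

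The bound also shows how much the shift matters. Recall that $S_T\ge T^3/3$, and that $\mu\|x_0-x^\star\|\le\|\nabla f(x_0)\|\le G$ by strong convexity. For the shift $a=7d/k$ of Remark 10 in the thesis, we have $H\le\log\frac43$, and (3.3) gives the known rate

$$\mathbb Ef(\bar x_T)-f^\star=O\Big(\frac{G^2}{\mu T}+\frac{d^2}{k^2}\frac{\kappa G^2}{\mu T^2}+\frac{d^3}{k^3}\frac{G^2}{\mu T^3}\Big).$$

For $a=2$, a choice that depends on neither $d/k$ nor $L$, it gives

$$\mathbb Ef(\bar x_T)-f^\star=O\Big(\frac{G^2}{\mu T}+\frac{d^2}{k^2}\log^2\!\Big(1+\frac dk\Big)\frac{\kappa G^2}{\mu T^2}\Big).$$

At this shift every admissible $\alpha$ has $\frac\alpha{\alpha-4}\ge1+4d/k$, so the last term of (3.4) grows at least like $(d/k)^3$. We do not claim that our logarithm is necessary.

## Conclusion

The convergence theorem for sparsified SGD with memory follows from one inequality at a reflected point, one scalar recursion used twice, and a telescoping sum. The argument covers every shift and implies the original constants. It also shows that a constant shift costs at most a squared logarithm in the memory term, and that the speedup from parallel workers does not require a shift of the order of the condition number.
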